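# Quasi-Polynomial Approximation Schemes for Geometric Hitting Set Problems from Subcubic Separators

Claude

*Autonomous unpublished manuscript*

**Abstract** We study hitting set problems in which hitting a range can do harm. In red–blue hitting set, every blue range must be hit, and we pay for the red ranges that are hit. In unique hitting set, we gain only from ranges hit exactly once. We give deterministic quasi-polynomial-time approximation schemes (QPTAS) for the weighted versions of both problems, and of the dual covering problems, for half-spaces in $\mathbb{R}^3$, disks of arbitrary radii, and $r$-admissible regions. The algorithms use no geometry. They require only that the subcubic induced subgraphs of the incidence graph have strongly sublinear separators. The same assumption on an arbitrary graph gives a QPTAS for maximum weight independent set, in particular for every class of graphs excluding a fixed induced minor. For unweighted minimum hitting set, the assumption implies that the local-search algorithm of Mustafa and Ray is a PTAS.

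**Keywords** Hitting sets · Red–blue set cover · Unique coverage · Separators · Induced minors · Local search

## 1 Introduction

Let $\mathcal{R}=(P,\mathcal{D})$ be a finite range space. In the *red–blue hitting set* problem, each range is red or blue, and the red ranges have non-negative weights. We seek a set $S\subseteq P$ that hits every blue range and minimizes the total weight of the red ranges it hits. In the *unique hitting set* problem, all ranges have non-negative weights, and we maximize the total weight of the ranges containing exactly one point of $S$. Exchanging points and ranges gives *red–blue set cover* [4] and *unique coverage* [9]. For general range spaces, the known approximation factors are polynomial for the first problem [7] and logarithmic for the second [9].

Better results are available for congruent objects. Both covering problems have a PTAS for unit squares [6, 17], and constant-factor approximations for unit disks [18, 22]. For disks of arbitrary radii, we know of no earlier approximation scheme for either problem, even in quasi-polynomial time.

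This contrasts with minimum hitting set. Mustafa and Ray [25] proved that local search is a PTAS for half-spaces in $\mathbb{R}^3$ and for $r$-admissible regions, and Chan and Har-Peled [5] proved the analogous result for independent sets of pseudo-disks. The analysis applies a separator theorem to a graph on the union of two solutions. The algorithm never has to find the separator.

For red–blue hitting set, local search fails. Take the points $(3i,1)$ and $(3i,-1)$ for $i=1,\dots,s$, and a blue disk of radius one centered at each $(3i,0)$. Add a cheap red disk containing just the upper points and an expensive red disk containing just the lower points. The lower points form an arbitrarily bad solution, and no exchange that removes fewer than $s$ of them improves it.

A second approach is to guess a separator of the optimal solution and recurse. This gives a QPTAS for weighted independent sets of polygons [1], and for weighted covering by pseudo-disks or by half-spaces in $\mathbb{R}^3$ [24]. Here the existence of a separator is not enough. It must also have a short description, typically a curve with few pieces, and that description is constructed separately for each kind of object.

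We show that the short description can be obtained automatically. Moreover, separators need only be assumed for the simplest sub-instances, in which every range has at most three points and every point lies in at most three ranges.

### 1.1 Our Contributions

**$(1+\epsilon)$-approximations via Separators** The *incidence graph* of a range space is the bipartite graph joining each range to its points. We write $n$ for its number of vertices. A graph is *subcubic* if its maximum degree is at most three. Fix constants $c_0\ge 1$ and $0<c<1$.

**Subcubic Condition** A graph satisfies the subcubic condition if each of its subcubic induced subgraphs, with $m$ vertices say, has treewidth at most $c_0m^{1-c}$. A range space satisfies the condition if its incidence graph does.

Up to the value of $c_0$, this says that the subcubic induced subgraphs have balanced separators of size $O(m^{1-c})$. The condition is symmetric in points and ranges, so each hitting result below is also a covering result. We verify it for the following range spaces:

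- Points and half-spaces in $\mathbb{R}^3$. By the lifting map, this includes points and disks in the plane.
- Points and an $r$-admissible set of regions in the plane, for any $r$. This includes pseudo-disks.

By a QPTAS we mean a deterministic approximation scheme with running time $n^{(\log n/\epsilon)^{O(1)}}$, times a polynomial in the input length. Implied constants depend only on $c_0$, $c$ and the constant $t$ below. Our main results are the following.

**Theorem 1.1** *Red–blue hitting set has a QPTAS on range spaces satisfying the subcubic condition. This remains true if the points also have non-negative costs, and if each blue range may be left unhit at a given non-negative penalty.*

**Theorem 1.2** *Fix an integer $t\ge1$, and let $(P,\mathcal{D})$ satisfy the subcubic condition. Suppose that each range $D$ has a payoff function $g_D\ge0$ on its subsets, which takes a single value on all subsets of more than $t$ points. Then maximizing $\sum_D g_D(S\cap D)$ over $S\subseteq P$ has a QPTAS. In particular, so does weighted unique hitting set.*

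The method is not restricted to incidence graphs.

**Theorem 1.3** *Maximum weight independent set has a QPTAS on graphs satisfying the subcubic condition.*

**Corollary 1.4** *For every fixed graph $H$, maximum weight independent set has a QPTAS on graphs that do not contain $H$ as an induced minor. This includes string graphs given without a representation.*

*Proof* Korhonen and Lokshtanov [19] proved that such a graph with $m$ edges has a balanced separator of size $O_H(\sqrt m)$. The class is closed under taking induced subgraphs, so the subcubic condition holds with $c=1/2$. $\square$

Subexponential exact algorithms were known for these classes [19], and a QPTAS was known in special cases such as polygons [1] and graphs without long induced paths [8]. We know of no earlier QPTAS for general $H$. Theorem 1.3 also gives a QPTAS for finding a largest subset in convex position among given points in $\mathbb{R}^3$, an NP-hard problem [13].

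The schemes share one idea. We compute a separator for a tentative weighting of the instance. If the separator is bad for the optimal solution, it identifies a set whose weight we have misjudged, and we correct the weighting. Polylogarithmically many corrections suffice, so all sequences of corrections can be tried.

Several ingredients are known. Sampling paths from a multicommodity flow to obtain separators follows Matoušek [23] and Korhonen and Lokshtanov [19]. The rounding is region growing [12, 21]. The reweighting argument is standard [15, 28], and is related to that of Brönnimann and Goodrich [3]. The recursion follows [1], and one branching step resembles the heavy-vertex branching of [8]. What we add is the reduction to subcubic subgraphs, separators whose cost is the weight of a union of ranges, and the use of reweighting to enumerate separators of an unknown solution.

These schemes are quasi-polynomial, with large exponents. We do not obtain a PTAS for any of the three problems.

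**Hitting Sets via Local Search** Mustafa and Ray [25] suggested that their analysis should extend beyond planar graphs, and Har-Peled and Quanrud [16] gave such an extension for graphs of polynomial expansion. As a side result, we show that the subcubic condition suffices, so no exchange graph needs to be constructed. The *$k$-level local search* repeatedly replaces at most $k$ points of a hitting set by fewer points, as long as the result is a hitting set.

**Theorem 1.5** *On range spaces satisfying the subcubic condition, $k$-level local search with $k=(2/\epsilon)^{O(1)}$ returns a hitting set whose size is at most $1+\epsilon$ times the minimum.*

**Organization** Section 2 proves Theorems 1.1–1.3 and verifies the condition for geometric ranges. Section 3 proves Theorem 1.5.

## 2 Approximation Schemes under the Subcubic Condition

Throughout, $G$ is a graph satisfying the subcubic condition, $n\ge4$ is an upper bound on its number of vertices, and $0<\epsilon<1$. Induced subgraphs inherit the condition. We write $N(v)$ and $N[v]$ for open and closed neighborhoods. Two vertex sets *touch* if they intersect or an edge joins them. A *measure* is a non-negative weighting of total weight **at most** one. In the algorithms, small parameters are taken to be reciprocals of integers.

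A point in a separator may have to be used on both sides, and then all its red ranges may be paid for twice. We therefore allow the cost of a vertex to be a set. Let $W\subseteq V(G)$. Give each vertex $v$ a *price* $I(v)\subseteq N[v]\cap W$, with $I(v)=\{v\}$ for $v\in W$, and put $I(X)=\bigcup_{v\in X}I(v)$. Call $v$ *rigid* if $I(v)=\emptyset$. Rigid vertices will not be allowed in a separator. Say that $a,b\in W$ *conflict* if $a\in I(u)$ and $b\in I(v)$ for some equal or adjacent vertices $u,v$.

All our results rest on the following theorem.

**Theorem 2.1** *There is an integer constant $\kappa'\ge1$ with the following property. Let $0<\delta\le1/2$ and $\eta=\eta(\delta)=(\delta/\lceil\log n\rceil)^{\kappa'}$. Let $\mu$ be a measure on $W$, and suppose that*

1. *no two rigid vertices are adjacent;*
2. *$\mu(I(N(v)))\le\eta$ for every rigid vertex $v$;*
3. *the conflicting ordered pairs have $(\mu\times\mu)$-measure at most $\eta$.*

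*Then in polynomial time we can find a set $X$ of non-rigid vertices such that $\mu(I(X))\le\delta$ and every component of $G-X$ has measure at most $\delta$.*

The subcubic condition enters the proof through the next lemma. A *link* from $u$ to $v$ is a connected vertex set containing $u$ and $v$, together with this ordered pair of ends. The ends may coincide.

**Lemma 2.2** *There is an integer constant $\kappa\ge1$ with the following property. Let $\sigma$ be a measure on $V(G)$, let $L\ge2$, and let $0<\gamma\le1$. Suppose that links of at most $L$ vertices have non-negative weights $y_Q$, of total at least $\gamma$, and that for all $u,v$ the links from $u$ to $v$ have total weight at most $\sigma(u)\sigma(v)$. Then*
$$\sum_{(Q,Q')\text{ touching}}y_Qy_{Q'}\ \ge\ (\gamma/L)^{\kappa}.$$

We use two known facts. First, there is a constant $\beta>0$ such that for every even $h\ge4$, some cubic graph on $h$ vertices has treewidth at least $\beta h$; expanders have this property (see [14]). The second fact is due to Alon, Krivelevich and Sudakov [2]. We state the weaker form given in [10].

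**Theorem 2.3** (Subdivisions in dense graphs [2, 10]) *A graph with $m$ vertices and at least $\alpha m^2$ edges contains, as a subgraph, the complete graph on $\lfloor\alpha^{3/2}m^{1/2}\rfloor$ vertices with every edge subdivided once.*

*Proof of Lemma 2.2* Let $h\ge4$ be the least even integer with
$$\beta h>c_0(6hL)^{1-c},\tag{1}$$
and let $H$ be a cubic graph on $h$ vertices with treewidth at least $\beta h$. Let $m$ be the least integer with $(\gamma/8)^{3/2}(2m)^{1/2}\ge5h/2$. Then $m\le(L/\gamma)^{O(1)}$. It suffices to show that the sum in the lemma is at least $\gamma/(2m^4)$. Suppose it is smaller.

Draw $u_1,\dots,u_m,v_1,\dots,v_m$ independently from $\sigma$, a draw being void with probability $1-\sigma(V(G))$. Then, independently for each pair $(i,j)$ of non-void draws, choose the link $Q$ from $u_i$ to $v_j$ with probability $y_Q/(\sigma(u_i)\sigma(v_j))$. With the remaining probability choose nothing. Let $J$ be the bipartite graph on the $2m$ indices whose edges are the pairs that received a link.

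Each pair receives $Q$ with probability $y_Q$. Thus $J$ has at least $\gamma m^2$ edges in expectation, and at least $\gamma m^2/2$ edges with probability at least $\gamma/2$. Vertex-disjoint pairs receive their links independently. Hence the probability that some two disjoint edges of $J$ have touching links is less than $\gamma/2$. Fix an outcome with at least $\gamma m^2/2$ edges in which the links of disjoint edges do not touch. The links of edges with a common endpoint intersect.

The graph $H$ with every edge subdivided once has $5h/2$ vertices. By Theorem 2.3, $J$ therefore contains a copy of $H$ in which each edge is replaced by a path of four edges. For a vertex $x$ of $H$, let $B_x$ be the union of the links of the three edges at $x$. For an edge $e$ of $H$, let $M_e$ be the union of the links of the two middle edges of its path. These sets are connected, and have the following properties:

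- Distinct sets $B_x$ do not touch, and neither do distinct sets $M_e$.
- For $e=xx'$, the set $M_e$ intersects $B_x$ and $B_{x'}$, and touches no other set $B_z$.
- No single vertex of $M_e$ touches both $B_x$ and $B_{x'}$.

Let $R_e$ be a shortest path in $G[M_e]$ from a vertex touching $B_x$ to a vertex touching $B_{x'}$. It is an induced path with at least two vertices, and only its first vertex touches $B_x$. That vertex lies outside $B_x$, since otherwise the second would touch $B_x$. The same holds at the other end.

Call the three path ends adjacent to $B_x$ the *terminals* of $x$. Let $K_x$ be a minimal connected set consisting of these terminals and some vertices of $B_x$. By minimality, every leaf of every spanning tree of $G[K_x]$ is a terminal. If a vertex has degree $d$ in $G[K_x]$, its star extends to a spanning tree with at least $d$ leaves other than itself. So all degrees in $G[K_x]$ are at most three, and the terminals have degree at most two.

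The union of all the sets $K_x$ and paths $R_e$ therefore induces a subcubic graph. It has at most $6hL$ vertices, and it contains $H$ as a minor. By (1), this contradicts the subcubic condition. $\square$

*Proof of Theorem 2.1* Put $\gamma=\delta^2/4$ and $\Lambda=8\lceil\ln(4n)\rceil$. A *route* from $a\in W$ to $b\in W$ is a path from $a$ to $b$ in which each non-rigid vertex $v$ is *charged* to one element of $I(v)$. Let $\chi_Q(w)$ be the number of vertices of the route $Q$ charged to $w$. Consider the linear program
$$\max\sum_Qy_Q\quad\text{subject to}\quad\sum_{Q\text{ from }a\text{ to }b}y_Q\le\mu(a)\mu(b),\qquad\sum_Q\chi_Q(w)\,y_Q\le\Lambda\mu(w),\qquad y\ge0,$$
with constraints for all $a,b,w\in W$.

We first show that its value is at most $2\gamma$. Suppose that $y$ has larger value. The $y$-weighted total number of non-rigid vertices on routes is at most $\Lambda$. By hypothesis 1, each route has fewer rigid than non-rigid vertices. Discard the routes with more than $\Lambda/\gamma$ non-rigid vertices. The others have total weight at least $\gamma$, and at most $L=2\Lambda/\gamma$ vertices each.

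Suppose that two routes touch at equal or adjacent vertices $u,v$. If both are rigid, then $u=v$, and we may replace $u$ by a neighbor on its route. This leaves two cases.

- Neither vertex is rigid. Then they are charged to conflicting elements. By hypothesis 3, such pairs of routes have total weight at most $\Lambda^2\eta$.
- Exactly one vertex, say $v$, is rigid. Then $u$ is charged to an element of $I(N(v))$. For fixed $v$, the routes with such a charge have weight at most $\Lambda\eta$, by hypothesis 2. Summing over the rigid vertices of all routes, and over both orders of the pair, gives at most $2\Lambda^2\eta$.

For a sufficiently large constant $\kappa'$ we have $3\Lambda^2\eta<(\gamma/L)^\kappa$, contradicting Lemma 2.2.

The dual program thus has a solution $z_{ab},\ell(w)\ge0$ with
$$\sum_{a,b}\mu(a)\mu(b)z_{ab}+\Lambda\sum_w\mu(w)\ell(w)\le2\gamma.\tag{2}$$
Extend $\ell$ to all vertices by $\ell(v)=\min_{w\in I(v)}\ell(w)$, with $\ell(v)=0$ for rigid $v$. Let the length of a path be the sum of $\ell$ over all its vertices, including its ends. The dual constraints say that $z_{ab}\ge1-\operatorname{dist}(a,b)$. They can be separated by shortest-path computations, so such a solution can be found in polynomial time. Put $\lambda=2\gamma/\Lambda$, so that $\sum_w\mu(w)\ell(w)\le\lambda$.

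We now remove balls one at a time. Choose any vertex $v_0$ of the current graph, and let $d(v)$ be the distance from $v_0$ to $v$ in that graph. For $0<r<1/4$, define the following sets of current vertices:
$$
\begin{aligned}
B_r&=\{v: d(v)<r\},\\
W_r&=\{w\in W: d(w)-2\ell(w)\le r\le d(w)+\ell(w)\},\\
X_r&=W_r\cup\{v: d(v)-\ell(v)<r\le d(v)\}.
\end{aligned}
$$
Let $\operatorname{vol}(r)=\lambda/n+\int_0^r\mu(W_s)\,ds$. This is less than $4\lambda$. There is an $r$ with
$$\mu(W_r)\le(\Lambda/2)\operatorname{vol}(r),\tag{3}$$
since otherwise $\operatorname{vol}(1/4)\ge e^{\Lambda/8}\lambda/n\ge4\lambda$. We can find such an $r$ because the sets change at only $O(n)$ values. Add $X_r$ to $X$ and remove $B_r\cup X_r$, which contains $v_0$. Repeat until no vertex remains.

No rigid vertex enters $X$. Every current neighbor of $B_r$ lies in $B_r\cup X_r$, so each component $C$ of $G-X$ lies in one ball. Hence $z_{ab}\ge1/2$ for all $a,b\in C\cap W$. By (2), $\mu(C)^2\le4\gamma=\delta^2$.

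It remains to bound $\mu(I(X))$. Let $d(v)-\ell(v)<r\le d(v)$ and $w\in I(v)$. Then $w$ is equal or adjacent to $v$, and $\ell(v)\le\ell(w)$. If $w$ is in the current graph, then
$$d(w)\le d(v)+\ell(w)<r+2\ell(w)\qquad\text{and}\qquad r\le d(v)\le d(w)+\ell(w),$$
so $w\in W_r$. In particular, $X_r\cap W=W_r$. If $w$ was removed earlier, then it was put in $X$, because its neighbor $v$ survived. Thus $I(X)$ lies in the union of the chosen sets $W_r$.

A vertex $w$ that contributes to $\operatorname{vol}(r)$ is removed in that step, and contributes at most $3\mu(w)\ell(w)$. There are at most $n$ steps, so the volumes sum to at most $4\lambda$. By (3), $\mu(I(X))\le2\Lambda\lambda=\delta^2\le\delta$. $\square$

**Separating an Unknown Solution** We would like to apply Theorem 2.1 to a measure defined by an optimal solution. The next lemma provides a substitute for this unknown measure. Its tests may depend on the substitute itself, so they can include the separator computed from it.

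**Lemma 2.4** *Let $|U|\le n$ and $0<\theta<1$. Suppose that an algorithm assigns to each measure $\mu$ on $U$ a family $\mathcal{T}(\mu)$ of at most $s$ subsets of $U$, called tests. With $(2s+1)^{O(\theta^{-2}\log n)}$ calls to this algorithm, we can produce a list of as many measures with the following property. For every measure $\pi$ on $U$, some listed $\mu$ satisfies*
$$|\mu(Z)-\pi(Z)|\le\theta\quad\text{for all }Z\in\mathcal{T}(\mu).$$

We call such a $\mu$ a *$\theta$-model* of $\pi$.

*Proof* Add a dummy element carrying the missing weight, so that all measures have total weight one. Start with the uniform measure $\mu$. If $\mu$ is not a $\theta$-model of $\pi$, then some set $Y$, which is a test or the complement of a test, has $\pi(Y)>\mu(Y)+\theta$. Multiply the weights in $Y$ by $1+\theta$ and renormalize. The relative entropy $\sum_u\pi(u)\ln(\pi(u)/\mu(u))$ changes by
$$\ln(1+\theta\mu(Y))-\pi(Y)\ln(1+\theta)\le\theta\mu(Y)-\pi(Y)(\theta-\theta^2/2)\le-\theta^2/2.$$
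It is initially at most $\ln(n+1)$ and is never negative. So we reach a model within $2\theta^{-2}\ln(n+1)$ updates. Each update is one of at most $2s$ possibilities determined by the current $\mu$. List all measures reachable in this many updates. $\square$

**Red–Blue Hitting Sets** Now let $G$ be the incidence graph of a red–blue instance. Write $f(S)$ for the weight of the red ranges hit by $S$, and $f_T(S)=f(T\cup S)-f(T)$. Fix $0<\delta\le1/10$, and put $\eta=\eta(\delta)$ and $\theta=(\eta/12)^\kappa/9$. Note that $\theta\le\delta$.

**Claim 2.5** *Let $\sigma$ be a measure on the ranges, and let $P'$ be a set of points with $\sigma(N(p))\le2\theta$ for all $p\in P'$. Then the ordered pairs of ranges, equal or distinct, that share a point of $P'$ have $(\sigma\times\sigma)$-measure less than $\eta/4$.*

*Proof* For each such pair $(D,D')$, choose a shared point $p\in P'$ and give the link $\{D,p,D'\}$ the weight $\sigma(D)\sigma(D')$. If two links touch, the point of one lies in an end of the other. For a fixed $p\in P'$, the links with an end containing $p$ have weight at most $4\theta$. So the touching pairs have total weight at most $8\theta<(\eta/12)^\kappa$. Now apply Lemma 2.2 with $L=3$ and $\gamma=\eta/4$. $\square$

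**Lemma 2.6** *In time $n^{(\log n/\delta)^{O(1)}}$ we can list triples $(T,\mathcal{B}_1,\mathcal{B}_2)$, where $T\subseteq P$ and $\mathcal{B}_1,\mathcal{B}_2$ partition the blue ranges missed by $T$, with the following property. For every feasible $S$, there are a listed triple and sets $S_i$ hitting $\mathcal{B}_i$, for $i=1,2$, such that*
$$f(T)+f_T(S_1)+f_T(S_2)\le(1+2\delta)f(S)\qquad\text{and}\qquad f_T(S_i)\le0.9f(S).$$

*Proof* Let $F=f(S)$. We may enlarge $S$ so that it contains every point whose addition does not increase its cost.

Starting from the empty set, repeatedly select a point of $S$ that increases the cost of the selected points by more than $\theta F$. This stops after at most $1/\theta$ selections. The algorithm tries all sets of at most this size, so consider the correct one. Delete the red ranges it hits; from now on, red ranges are the remaining ones. Let $T_0\subseteq S$ be the set of all points that now lie in no red range. For a red range $A$ hit by $S$, let $\pi(A)$ be its weight divided by $F$. Let $\pi$ be zero on the other red ranges, and identically zero if $F=0$. Then
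$$\pi(N(p))\le\theta\quad\text{for all }p\in S.\tag{4}$$

For each measure $\mu$ on the red ranges we define a search tree. Its nodes are pairs $(T,P')$ of point sets. At the root,
$$T=T_0,\qquad P'=\{p\notin T_0:\mu(N(p))\le2\theta\}.$$
Call a blue range *heavy* if $T$ misses it and the red ranges sharing a point of $P'$ with it have measure greater than $\eta$. Let $\mathcal{H}$ be the set of heavy ranges. If $\mathcal{H}$ is empty, the node is a leaf. Otherwise, call a point of $P'$ *popular* if it lies in more than $2\theta|\mathcal{H}|$ heavy ranges. The node has one child for each popular point, in which that point is added to $T$. It has one further child, in which all popular points are deleted from $P'$.

No new range becomes heavy in a child. In a child of the first kind, at most $(1-2\theta)|\mathcal{H}|$ ranges remain heavy. In the last child, fewer than $|\mathcal{H}|/2$ do. To see this, let $\sigma$ be the average of $\mu$ and the uniform probability measure on $\mathcal{H}$. The surviving points have $\sigma(N(p))\le2\theta$. If at least half of $\mathcal{H}$ stayed heavy, the ordered pairs sharing a surviving point would have measure at least $2\cdot\frac14\cdot\frac\eta2=\frac\eta4$, contrary to Claim 2.5. The tree therefore has $n^{O(\theta^{-1}\log n)}$ nodes.

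At a leaf, consider the subgraph induced by $P'$, the blue ranges missed by $T$, and the set $W$ of red ranges meeting $P'$. Let the price of a point be the set of red ranges containing it. This is non-empty, because $P'$ avoids $T_0$. Make the blue ranges rigid. Hypothesis 1 of Theorem 2.1 is clear, and hypothesis 2 holds because no range is heavy. Conflicting red ranges share a point of $P'$, so hypothesis 3 follows from Claim 2.5. Compute the separator $X$ given by the theorem.

Let $\mathcal{T}(\mu)$ consist of the following sets of red ranges: those containing $p$, for each point $p$; the set $I(X)$, for each leaf; and those in $C$, for each leaf and each component $C$ left by its separator. Apply Lemma 2.4. For each listed $\mu$ and each leaf $(T,P')$, order the components arbitrarily. For each split of this order into a prefix and a suffix, let $U_1,U_2$ be their unions, and output $T$ together with the sets $\mathcal{B}_i$ of blue ranges in $U_i$. Since $X$ contains no blue range, these sets partition the blue ranges missed by $T$.

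Now let $\mu$ be a $\theta$-model of $\pi$. By (4), $S\setminus T_0\subseteq P'$ at the root. Descend the tree, adding a popular point of $S$ whenever there is one, and otherwise deleting all popular points. We reach a leaf with $T\subseteq S$ and $S\setminus T_0\subseteq P'$. At this leaf, $I(X)$ and every component have $\pi$-measure at most $\delta+\theta\le2\delta$. The longest prefix of $\pi$-measure at most $1/2$ thus gives $\pi(U_i)\le1/2+2\delta$ for both $i$.

Put $S_i=S\cap(U_i\cup X)$. A range of $\mathcal{B}_i$ contains a point of $S\setminus T_0\subseteq P'$, and this point lies in $U_i\cup X$. So $S_i$ hits $\mathcal{B}_i$. Every red range hit by $S_i$ lies in $U_i\cup I(X)$, which gives
$$f_T(S_i)\le(1/2+4\delta)F\le0.9F.$$
Finally, $T$, $S_1$ and $S_2$ are subsets of $S$, and a red range counted twice in $f(T)+f_T(S_1)+f_T(S_2)$ lies in $I(X)$. So this sum is at most $(1+2\delta)F$. $\square$

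*Proof of Theorem 1.1* A point cost is a red range containing only that point. A penalty is a new point, with that cost, lying in only that blue range. These additions attach pendant paths to the incidence graph, so the subcubic condition is preserved. We may therefore consider the plain problem.

The algorithm of depth $0$ selects from each blue range a point $p$ minimizing $f(\{p\})$. The algorithm of depth $d$ tries all triples of Lemma 2.6. For each, it deletes the red ranges hit by $T$, solves the two instances with blue ranges $\mathcal{B}_1$ and $\mathcal{B}_2$ at depth $d-1$, and joins their solutions to $T$. It returns the cheapest result.

Suppose that there are $m$ blue ranges and that $S$ is feasible. We claim that the returned cost is at most
$$\big((1+2\delta)^d+m\cdot0.9^d\big)f(S).$$
This is clear for $d=0$. For $d>0$, induction bounds the cost obtained from the triple of Lemma 2.6 by
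$$f(T)+\sum_{i=1}^2\big((1+2\delta)^{d-1}+|\mathcal{B}_i|\cdot0.9^{d-1}\big)f_T(S_i),$$
and the two inequalities of that lemma give the claim.

Choose $d=O(\log(n/\epsilon))$ with $n\cdot0.9^d\le\epsilon/2$, and $\delta=1/\lceil10d/\epsilon\rceil$. The approximation factor is at most $1+\epsilon$. Each call makes $n^{(\log n/\epsilon)^{O(1)}}$ recursive calls and the depth is $d$, so the running time is as stated. $\square$

**Maximization Problems** Here the vertices of a separator can simply be discarded, and the following lemma is enough.

**Lemma 2.7** *For $0<\delta\le1/2$ there is $\theta=(\delta/\log n)^{O(1)}$ such that, in time $n^{(\log n/\delta)^{O(1)}}$, we can list vertex sets of $G$ with the following property. If a measure $\pi$ on $V(G)$ satisfies*
$$\sum_v\pi(v)\,\pi(N[v])\le3\theta,\tag{5}$$
*then for some listed $X$, both $X$ and every component of $G-X$ have $\pi$-measure at most $\delta$.*

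*Proof* Put $\eta=\eta(\delta/4)$ and $\theta=\delta\eta/12$. Given $\mu$, let $Z=\{v:\mu(N[v])>\eta\}$. Apply Theorem 2.1 to $G-Z$, with parameter $\delta/4$ and with $I(v)=\{v\}$ for all $v$. Let $X'$ be the resulting separator, and put $X=Z\cup X'$. The tests of $\mu$ are all the sets $N[v]$, the set $X'$, and the components of $G-X$. List $X$ for each measure produced by Lemma 2.4 with accuracy $\eta/2$.

If $\mu$ is an $(\eta/2)$-model of $\pi$, then $X'$ and each component have $\pi$-measure at most $\delta/4+\eta/2\le\delta/2$. Each $v\in Z$ has $\pi(N[v])>\eta/2$, so (5) gives $\pi(Z)\le6\theta/\eta=\delta/2$. $\square$

*Proof of Theorem 1.3* At depth $0$, return the empty set. At depth $d$, try every independent set $T$ of at most $1/\theta$ vertices, and delete $T$ and its neighbors. Then try every $X$ listed by Lemma 2.7 for the remaining graph. Delete $X$, solve each component at depth $d-1$, and join the solutions to $T$. Return the best result.

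Let $S$ be an independent set of weight $M>0$. Let $T$ consist of its vertices of weight greater than $\theta M$, and let $M_0$ be their total weight. The weights on $S\setminus T$, divided by $M$, form a measure satisfying (5). For a suitable $X$, the weights $M_C$ of $S$ in the components $C$ therefore satisfy
$$M_0+\sum_CM_C\ge(1-\delta)M,\qquad\sum_CM_C\le M,\qquad M_C\le M/2.\tag{6}$$
We claim that on a graph with $m$ vertices, the returned weight is at least $(1-d\delta-m2^{-d})M$. This is trivial if $d=0$ or $M=0$. Otherwise, by induction and (6), the returned weight is at least
$$M_0+\sum_C\big(1-(d-1)\delta-|C|\,2^{1-d}\big)M_C\ \ge\ (1-d\delta-m2^{-d})M.$$
Take $d=\lceil\log_2(2n/\epsilon)\rceil$ and $\delta=1/\lceil2d/\epsilon\rceil$. The running time is bounded as before. $\square$

*Proof of Theorem 1.2* We use the same recursion, taking $\theta$ from Lemma 2.7 with parameter $\delta/(t+2)$. A sub-instance consists of a set $T$ of chosen points, a disjoint set $P'$ of available points, and some of the ranges. Call a range *saturated* if it contains more than $t$ points of $T$. Call it *settled* if it is saturated or disjoint from $P'$. Later choices cannot change the payoff of a settled range.

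A call tries all ways of moving at most $2(t+1)/\theta$ points from $P'$ to $T$, and then deleting from $P'$ all points of at most $1/\theta$ ranges. It applies Lemma 2.7 to the incidence graph of $P'$ and the unsettled ranges. For each listed $X$, it discards $X$ and recurses on the components, with the current $T$. All undiscarded available points of a range in a component belong to that component. Since payoffs are non-negative, the combined solution earns at least the settled payoffs plus the payoffs found in the components.

For the analysis, a *target* is a set $S\subseteq P'$ together with numbers $0\le w(D)\le g_D((T\cup S)\cap D)$ for the ranges of the sub-instance. Its value is $M=\sum_Dw(D)$. It suffices to show, for $M>0$, that some choice settles payoff at least $M_0$ and leaves targets of values $M_C$ in the components, with (6) satisfied. The previous induction then applies unchanged.

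First, for each range $D$ with $w(D)>\theta M$, move $\min(|S\cap D|,t+1)$ points of $S\cap D$ to $T$, removing them from $S$ and $P'$. If $S\cap D$ is now empty, delete the points of $D$ from $P'$. In either case $D$ is settled.

Next, while some point of $S$ lies in unsaturated ranges of total $w$-weight greater than $\theta M$, move it to $T$. A range receives at most $t+1$ points while unsaturated, so there are at most $(t+1)/\theta$ such moves. Neither step changes $T\cup S$. The settled ranges therefore earn at least their total $w$-weight, which we call $M_0$.

For each unsettled range $D$, choose $\min(|S\cap D|,t+1)$ points of $S\cap D$ as its *witnesses*. Put
$$\pi(D)=\frac{w(D)}{(t+2)M},\qquad\pi(p)=\sum_{D:\ p\text{ is a witness of }D}\pi(D).$$
This is a measure. We have $\pi(D)\le\theta$ for each unsettled $D$, and $\pi(p)\le\pi(N(p))\le\theta$ for each $p\in S$. Other points have weight zero. The left side of (5) equals
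$$\sum_v\pi(v)^2+2\sum_p\pi(p)\pi(N(p))\le3\theta.$$

Let $X$ be the set provided by Lemma 2.7. Reset $w(D)$ to zero if $D$ or one of its witnesses lies in $X$. This loses at most $(t+2)M\pi(X)\le\delta M$. Every other unsettled range either keeps all its points of $S$ or keeps at least $t+1$ of them, so its payoff is unchanged. Thus $S\cap C$, with the numbers $w$, is a target in each component $C$. Its value is at most $(t+2)M\pi(C)\le\delta M$. This proves (6). $\square$

**QPTAS for an $r$-admissible Set of Regions** The regions of an $r$-admissible set [25] are non-piercing: the difference of any two is connected. Raman and Ray [26] proved that for any finite point set and any finite family of non-piercing regions, there is a planar graph on the points in which each region induces a connected subgraph.

Consider a subcubic induced subgraph of the incidence graph, with $m$ vertices. Take such a planar graph on its points, and a tree decomposition of that graph of width $O(\sqrt m)$. Add to each bag all regions containing one of its points. The bags containing a given region form a subtree, since its points induce a connected subgraph. The bags grow by a factor of at most four, and regions without points can be given bags of their own. So the subcubic condition holds with $c=1/2$.

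**QPTAS for Half-Spaces in $\mathbb{R}^3$** We show slightly more: an incidence graph of points and half-spaces with $m$ vertices and maximum degree at most four has treewidth $O(\sqrt m)$.

As in [25], set aside one point $o$ and the half-spaces containing it. This removes at most five vertices. Take $o$ as the origin, and ignore half-spaces without points. For each remaining half-space $D$, let $K_D$ be the convex hull of its points, and project $K_D$ radially onto the unit sphere.

If $D$ and $D'$ share a point, their projections meet. Conversely, suppose that the projections meet. After exchanging $D$ and $D'$ if necessary, there are $x\in K_D$ and $\lambda\ge1$ with $\lambda x\in K_{D'}$. Since $D$ contains $x$ and avoids the origin, it contains $\lambda x$. A half-space that meets the convex hull of a set contains a point of that set, so $D$ contains a point of $D'$.

The graph joining half-spaces that share a point is therefore a string graph, with maximum degree at most twelve. A string graph with $e$ edges has a balanced separator of size $O(\sqrt e)$ [20], so this graph has treewidth $O(\sqrt m)$. The half-spaces containing a given point form a clique, so each point can be inserted in a new bag. Adding the removed vertices to all bags completes the proof.

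For the application to convex position, form a graph whose vertices are the pairs $(p,D)$ with $p\in D$. Here $D$ ranges over the polynomially many subsets of $P$ cut off by half-spaces. Join $(p,D)$ and $(p',D')$ if $p\in D'$ or $p'\in D$. The point sets of the independent sets are exactly the subsets in convex position.

In a subcubic induced subgraph with $m$ vertices, the points and ranges that occur have an incidence graph of maximum degree at most four, and each occurs in at most four pairs. Take a tree decomposition of this incidence graph of width $O(\sqrt m)$, and replace each point or range by the pairs using it. This is a tree decomposition of the subgraph, so Theorem 1.3 applies.

*Remark* The locality condition of [25] would not suffice for Theorem 1.1. Given a set cover instance, create a point for each incidence between an element and a set. Each element gives a blue range, and each set a red range of weight one, consisting of its incidences. Every point lies in two ranges, so choosing at most one edge inside each range always gives a planar graph. The locality condition therefore holds. Yet the problem is general set cover, which is NP-hard to approximate within any constant factor [27].

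## 3 Minimum Hitting Sets via Local Search

We now prove Theorem 1.5. Let $R$ be an optimal hitting set, and let $B$ be the output of the $k$-level local search. As in [25], we may remove $R\cap B$ and the ranges it hits, and so assume that $R$ and $B$ are disjoint. Say that a set $V\subseteq R\cup B$ *serves* a range $D$ if $V\cap D$ meets both $R$ and $B$.

**Lemma 3.1** *There are constants $b>0$ and $m_0$ such that every $V\subseteq R\cup B$ of size $m>m_0$ is a union $V_1\cup V_2$ with*
$$|V_1|,|V_2|\le2m/3\qquad\text{and}\qquad|V_1|+|V_2|\le m+2m^{1-b},$$
*and every range served by $V$ is served by $V_1$ or by $V_2$.*

*Proof* If $h$ points are shattered, the incidence graph contains every cubic graph on $h$ vertices, with each edge subdivided once, as an induced subgraph. The subcubic condition therefore bounds the VC-dimension. Keep one range for each distinct intersection with $V$. By the Sauer–Shelah lemma, the resulting incidence graph has $n\le m^{O(1)}$ vertices.

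Put $b=1/(4\kappa')$, $\delta=m^{-b}$ and $\eta=\eta(\delta)$. For large $m$ we have $\eta\ge m^{-1/3}$. The greedy algorithm gives a set $Y\subseteq V$ of $O(\eta^{-1}\log n)\le m^{1-b}$ points that hits all ranges with more than $\eta m$ points of $V$.

Apply Theorem 2.1 to the incidence graph of $V$ and the other ranges. Take $W=V$ with the uniform probability measure, and make the ranges rigid. Only equal points conflict, so all three hypotheses hold. We obtain a set $X$ of at most $\delta m$ points whose removal leaves at most $\delta m$ points in each component. Divide the components into two groups, with at most $(1/2+\delta)m$ points each. Let $V_i$ consist of $X\cup Y$ and the points of the $i$th group. The size bounds hold for large $m$.

Let $D$ be served by $V$. If $|D\cap V|\le\eta m$, then $D\cap V$ lies in one of the sets $V_i$. Otherwise $D$ contains a point of $Y\subseteq V_1\cap V_2$, say a point of $R$. Any $V_i$ containing a point of $D\cap B$ then serves $D$. $\square$

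*Proof of Theorem 1.5* Let $k\ge m_0$. In the manner of Frederickson [11], apply Lemma 3.1 recursively to $R\cup B$ until all sets have at most $k$ points. Call the final sets $V_1,V_2,\dots$. They cover $R\cup B$, and every range is served by one of them.

A set of size in $(k(3/2)^i,k(3/2)^{i+1}]$ splits into sets of size at most $k(3/2)^i$, and its total size grows by a factor of at most $1+2k^{-b}(2/3)^{bi}$. Multiplying these factors over $i\ge0$, the excess $s=\sum_j|V_j|-|R\cup B|$ satisfies
$$s=O(k^{-b})\,(|R|+|B|).$$

The rest is the exchange argument of [25]. Let $B_j$ be the set of points of $B$ that lie in $V_j$ and in no other final set. Then $(B\setminus B_j)\cup(R\cap V_j)$ is a hitting set: a range served by $V_j$ meets $R\cap V_j$, and a range served by another final set meets $B\setminus B_j$. Local optimality gives $|B_j|\le|R\cap V_j|$. Summing over $j$,
$$|B|-s\le\sum_j|B_j|\le\sum_j|R\cap V_j|\le|R|+s.$$
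For a sufficiently large $k=(2/\epsilon)^{O(1)}$, this gives $|B|\le(1+\epsilon)|R|$. $\square$

## 4 Future Work

The main question left open is whether red–blue hitting set and unique hitting set have a PTAS for disks, or for half-spaces in $\mathbb{R}^3$. Our recursion has logarithmic depth and makes polylogarithmically many guesses at each level, so a polynomial running time seems to need a different algorithm.

It would also be interesting to know how close the subcubic condition is to being necessary. It is not necessary for local search, by the remark at the end of Sect. 2 and the results of [25]. We do not know whether, under a suitable complexity assumption, red–blue hitting set can have a QPTAS on a hereditary class whose incidence graphs include arbitrarily large subcubic expanders.

## References

1. Adamaszek, A., Har-Peled, S., Wiese, A.: Approximation schemes for independent set and sparse subsets of polygons. *J. ACM* **66**(4), 29 (2019)
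2. Alon, N., Krivelevich, M., Sudakov, B.: Turán numbers of bipartite graphs and related Ramsey-type questions. *Comb. Probab. Comput.* **12**, 477–494 (2003)
3. Brönnimann, H., Goodrich, M.T.: Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.* **14**, 463–479 (1995)
4. Carr, R.D., Doddi, S., Konjevod, G., Marathe, M.V.: On the red-blue set cover problem. In: SODA, pp. 345–353 (2000)
5. Chan, T.M., Har-Peled, S.: Approximation algorithms for maximum independent set of pseudo-disks. *Discrete Comput. Geom.* **48**, 373–392 (2012)
6. Chan, T.M., Hu, N.: Geometric red–blue set cover for unit squares and related problems. *Comput. Geom.* **48**, 380–385 (2015)
7. Chlamtáč, E., Makarychev, Y., Vakilian, A.: Approximating red-blue set cover and minimum monotone satisfying assignment. In: APPROX/RANDOM (2023)
8. Chudnovsky, M., Pilipczuk, M., Pilipczuk, M., Thomassé, S.: Quasi-polynomial time approximation schemes for the maximum weight independent set problem in $H$-free graphs. In: SODA, pp. 2260–2278 (2020)
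9. Demaine, E.D., Feige, U., Hajiaghayi, M., Salavatipour, M.R.: Combination can be hard: approximability of the unique coverage problem. *SIAM J. Comput.* **38**, 1464–1483 (2008)
10. Fox, J., Sudakov, B.: Dependent random choice. *Random Struct. Algorithms* **38**, 68–99 (2011)
11. Frederickson, G.N.: Fast algorithms for shortest paths in planar graphs, with applications. *SIAM J. Comput.* **16**, 1004–1022 (1987)
12. Garg, N., Vazirani, V.V., Yannakakis, M.: Approximate max-flow min-(multi)cut theorems and their applications. *SIAM J. Comput.* **25**, 235–251 (1996)
13. Giannopoulos, P., Knauer, C., Werner, D.: On the computational complexity of Erdős–Szekeres and related problems in $\mathbb{R}^3$. In: ESA (2013)
14. Grohe, M., Marx, D.: On tree width, bramble size, and expansion. *J. Comb. Theory Ser. B* **99**, 218–228 (2009)
15. Hardt, M., Rothblum, G.N.: A multiplicative weights mechanism for privacy-preserving data analysis. In: FOCS, pp. 61–70 (2010)
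16. Har-Peled, S., Quanrud, K.: Approximation algorithms for polynomial-expansion and low-density graphs. *SIAM J. Comput.* **46**, 1712–1744 (2017)
17. Ito, T., Nakano, S., Okamoto, Y., Otachi, Y., Uehara, R., Uno, T., Uno, Y.: A polynomial-time approximation scheme for the geometric unique coverage problem on unit squares. *Comput. Geom.* **51**, 25–39 (2016)
18. Ito, T., Nakano, S., Okamoto, Y., Otachi, Y., Uehara, R., Uno, T., Uno, Y.: A 4.31-approximation for the geometric unique coverage problem on unit disks. *Theor. Comput. Sci.* **544**, 14–31 (2014)
19. Korhonen, T., Lokshtanov, D.: Induced-minor-free graphs: separators, subexponential algorithms, and improved hardness results. In: SODA (2024)
20. Lee, J.R.: Separators in region intersection graphs. In: ITCS (2017)
21. Leighton, T., Rao, S.: Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* **46**, 787–832 (1999)
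22. Madireddy, R.R., Mudgal, A.: A constant-factor approximation algorithm for red–blue set cover with unit disks. *Algorithmica* **85**, 100–132 (2023)
23. Matoušek, J.: Near-optimal separators in string graphs. *Comb. Probab. Comput.* **23**, 135–139 (2014)
24. Mustafa, N.H., Raman, R., Ray, S.: Quasi-polynomial time approximation scheme for weighted geometric set cover on pseudodisks and halfspaces. *SIAM J. Comput.* **44**, 1650–1669 (2015)
25. Mustafa, N.H., Ray, S.: Improved results on geometric hitting set problems. *Discrete Comput. Geom.* **44**, 883–895 (2010)
26. Raman, R., Ray, S.: Constructing planar support for non-piercing regions. *Discrete Comput. Geom.* **64**, 1098–1122 (2020)
27. Raz, R., Safra, S.: A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In: STOC, pp. 475–484 (1997)
28. Trevisan, L., Tulsiani, M., Vadhan, S.: Regularity, boosting, and efficiently simulating every high-entropy distribution. In: CCC, pp. 126–136 (2009)
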